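# A SHORT PROOF OF LOCAL QUADRATIC CONVERGENCE FOR TWO GEOMETRIC METHODS IN KERNEL DENSITY ESTIMATION BASED ICA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shen, Kleinsteuber and Hüper introduced a Jacobi-type method and an approximate Newton-like method for Independent Component Analysis (ICA) with a contrast based on Kernel Density Estimation (KDE). They sketched proofs that both converge locally quadratically to a correct demixing matrix. We give a short and complete proof under their assumptions: the whitened sources are exactly independent on the sample, and the demixing matrix is a nondegenerate critical point. A sign in their Jacobi step is corrected.

The proof rests on one observation. Rotating two sources leaves every other pair of signals independent. Near the demixing matrix, each circle of such rotations is therefore invariant under both methods, which act on it as scalar Newton-type iterations. These circles determine the order of convergence.

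## 1. INTRODUCTION

After whitening, linear ICA becomes a search for an orthogonal matrix whose outputs are independent. Nonparametric methods carry out this search without a model for the source densities. One such approach, due to Boscolo, Pan and Roychowdhury [3], inserts kernel density estimates into the mutual information. Shen, Kleinsteuber and Hüper [9] proposed two algorithms for the resulting contrast on the special orthogonal group. Their main result is that both are locally quadratically convergent, given exact independence and nondegeneracy [9, Corollary 1 and Theorem 2].

The argument outlined in [9] first computes the full Hessian and shows that it is diagonal at a correct demixing matrix. For the Jacobi-type method it then invokes a general theorem, stated without proof, in the line of Hüper [4] and Kleinsteuber [5]. Kleinsteuber and Shen [6] later proved a block version of that theorem. For the Newton-like method, it asserts that the derivative of the iteration map, which contains a QR decomposition, vanishes. Approximate Newton methods built on the Hessian at independence also appear in Shen, Jegelka and Gretton [8] and in Ablin, Cardoso and Gramfort [1]. Other convergence results for Jacobi-type ICA methods are surveyed in [7].

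In this work we evaluate the two iterations exactly on the circles of plane rotations through the demixing matrix. No formula for the mixed second derivatives of the contrast is needed, and neither a sweep nor the QR decomposition is differentiated.

Two ingredients are known. Treating an algorithm as a smooth map whose derivative vanishes at the solution is the method of [4, 9]. That ICA estimating equations hold at independence, whatever the source distributions, is familiar from Amari and Cardoso [2]. Our step is to use the latter fact along whole circles, on which the sources are only partly separated, and so to obtain invariant curves. We are not aware of an earlier proof along these lines.

Section 2 sets up the problem and studies the contrast on these circles. Section 3 proves both convergence theorems and, for completeness, the general Jacobi theorem of [9]. Section 4 comments on the assumptions.

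## 2. THE KDE BASED LINEAR ICA PROBLEM

### 2.1 Model and contrast

Let $w_1,\dots,w_n\in\mathbb R^m$, $m\ge2$, be whitened observations, and let $\mathbb E_i$ and $\mathbb E_j$ denote averages over the sample indices. Only differences of observations will enter the contrast, so we may centre them:
$$\mathbb E_i[w_i]=0,\qquad \mathbb E_i[w_iw_i^\top]=I .$$
Fix a bandwidth $h>0$ and the kernel $\phi(t)=e^{-t^2/2}$. For $X=[x_1,\dots,x_m]\in SO(m)$ put
$$y_k:=x_k^\top w_i,\qquad z_k:=x_k^\top(w_i-w_j)/h .$$
For every $X$, each output $y_k$ has mean $0$ and variance $1$. The contrast is
$$f(X):=\sum_{k=1}^m\mathbb E_i\Big[\log\Big(\tfrac1h\,\mathbb E_j[\phi(z_k)]\Big)\Big]. \tag{1}$$

As in [9, Section 2.1], independence is assumed to hold exactly on the finite sample. Thus $X^*\in SO(m)$ is a *correct demixing matrix* if its outputs, the sources, are mutually independent when $i$ is drawn uniformly.

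With the abbreviation $\langle a\rangle_k:=\mathbb E_j[a]/\mathbb E_j[\phi(z_k)]$, the quantities used by the algorithms are
$$u_{kl}:=\mathbb E_i\big[\langle\phi'(z_k)z_l\rangle_k\big],\qquad
\widehat u_{kk}:=\tfrac1{h^2}\,\mathbb E_i\big[2\langle\phi''(z_k)\rangle_k-\langle\phi'(z_k)\rangle_k^2\big]-u_{kk}. \tag{2}$$
These are (6) and (10) of [9]. Like $f$, they are real analytic in $X$, because the sample is finite and $\phi$ is positive and analytic.

### 2.2 The contrast along plane rotations

For $k<l$ let $\Omega_{kl}:=e_ke_l^\top-e_le_k^\top$. These matrices form a basis of $\mathfrak{so}(m)$, the skew-symmetric matrices. Define
$$g_{kl}(X):=\tfrac{\mathrm d}{\mathrm dt}f(Xe^{t\Omega_{kl}})\big|_{t=0},\qquad
d_{kl}(X):=\tfrac{\mathrm d^2}{\mathrm dt^2}f(Xe^{t\Omega_{kl}})\big|_{t=0}.$$
Along $Xe^{t\Omega_{kl}}$ we have $\dot z_k=-z_l$ and $\dot z_l=z_k$, while the other $z_r$ are constant. Hence
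$$g_{kl}=u_{lk}-u_{kl},\qquad d_{kl}=\dot u_{lk}-\dot u_{kl}. \tag{3}$$
The quotient rule gives
$$-\dot u_{kl}=\mathbb E_i\big[\langle\phi''(z_k)z_l^2\rangle_k-\langle\phi'(z_k)z_l\rangle_k^2\big]-u_{kk}. \tag{4}$$
Exchanging $k$ and $l$ on the right of (4) gives $+\dot u_{lk}$, since the exchange reverses the rotation.

**Lemma 1.** *If the outputs $y_k$ and $y_l$ of $X$ are independent, where $k<l$, then*
$$g_{kl}(X)=0,\qquad d_{kl}(X)=\widehat u_{kk}(X)+\widehat u_{ll}(X).$$

*Proof.* For fixed $i$, the variables $z_k$ and $z_l$ are independent functions of $j$, with $\mathbb E_j[z_l]=y_l/h$ and $\mathbb E_j[z_l^2]=(y_l^2+1)/h^2$. Therefore
$$\langle\phi'(z_k)z_l\rangle_k=\langle\phi'(z_k)\rangle_k\,\frac{y_l}{h},\qquad
\langle\phi''(z_k)z_l^2\rangle_k=\langle\phi''(z_k)\rangle_k\,\frac{y_l^2+1}{h^2}.$$
The brackets on the right depend on $i$ only through $y_k$, so they are independent of $y_l$. Since $\mathbb E_i[y_l]=0$, we get $u_{kl}=0$. Since $\mathbb E_i[y_l^2]=1$, the right side of (4) equals $\widehat u_{kk}$. Exchange $k$ and $l$ and use (3). □

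From now on let $X^*$ be a correct demixing matrix. By Lemma 1 it is a critical point of $f$. For a pair $p<q$ consider the circle
$$X_t:=X^*e^{t\Omega_{pq}},\qquad t\in\mathbb R .$$

**Lemma 2.** *For all $t$ and all pairs $(k,l)\ne(p,q)$ we have $g_{kl}(X_t)=0$.*

*Proof.* One of $k,l$ lies outside $\{p,q\}$. The output of $X_t$ with that index is still a single source, and this source occurs in no other output. So $y_k$ and $y_l$ are independent, and Lemma 1 applies. □

The remaining derivative $\psi(t):=g_{pq}(X_t)$ satisfies $\psi'(t)=d_{pq}(X_t)$. By Lemma 1,
$$\psi(0)=0,\qquad \psi'(0)=c_{pq}:=\widehat u_{pp}(X^*)+\widehat u_{qq}(X^*). \tag{5}$$

At a critical point, the Hessian is the bilinear form
$$\mathsf H(\Omega,\Omega')=\partial_t\partial_s f(X^*e^{t\Omega}e^{s\Omega'})\big|_{t=s=0}. \tag{6}$$
Its entries are thus $\frac{\mathrm d}{\mathrm dt}g_{kl}(X_t)|_{t=0}$, so Lemma 2 makes it diagonal with diagonal entries $c_{pq}$. The nondegeneracy assumed in [9] therefore means that **$c_{pq}\neq0$ for all $p<q$**.

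## 3. CONVERGENCE OF THE GEOMETRIC METHODS

A map $T$ is *locally quadratically convergent* to $X^*$ if, for some constant $C$,
$$\|T(X)-X^*\|_F\le C\,\|X-X^*\|_F^2 \tag{7}$$
for all $X\in SO(m)$ near $X^*$. Every sufficiently small ball around $X^*$ is then mapped into itself, and the iterates starting in it converge to $X^*$. It suffices to test this property on finitely many curves.

**Lemma 3.** *Let $\Omega_1,\dots,\Omega_N$ be a basis of $\mathfrak{so}(m)$, and let $T$ be a smooth map from a neighbourhood of a point $X^*\in SO(m)$ to $SO(m)$. If $T(X^*e^{t\Omega_a})=X^*+O(t^2)$ for every $a$, then $T$ is locally quadratically convergent to $X^*$.*

*Proof.* We have $T(X^*)=X^*$, and $\mathrm DT(X^*)$ annihilates the basis $X^*\Omega_a$ of the tangent space. Taylor's theorem in a chart gives (7). □

### 3.1 Jacobi-type ICA method

One sweep $T_{\mathrm J}$ takes a Newton step in each plane in turn.

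> **Jacobi-type sweep.** For each pair $k<l$, in a fixed order, update
> $$X\leftarrow Xe^{\lambda_{kl}\Omega_{kl}},\qquad \lambda_{kl}=-g_{kl}(X)/d_{kl}(X).$$

Section 4 compares the sign of $\lambda_{kl}$ with the formulas printed in [9].

**Theorem 1.** *Let $X^*$ be a correct demixing matrix and a nondegenerate critical point of (1). Then $T_{\mathrm J}$ is locally quadratically convergent to $X^*$. The same holds with the safeguarded step $-g_{kl}/|d_{kl}|$ if $X^*$ is a local minimum, and with $+g_{kl}/|d_{kl}|$ if it is a local maximum.*

*Proof.* Since $d_{kl}(X^*)=c_{kl}\ne0$ and $g_{kl}(X^*)=0$, each step is smooth near $X^*$ and fixes $X^*$. The same is then true of $T_{\mathrm J}$.

Start a sweep at $X_t$, with $t$ small. By Lemma 2, the steps before $(p,q)$ do nothing. The step $(p,q)$ moves along the circle, so the steps after it do nothing either. Hence
$$T_{\mathrm J}(X_t)=X_\tau,\qquad \tau=t-\frac{\psi(t)}{\psi'(t)} . \tag{8}$$
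By (5), $\tau=O(t^2)$. This holds for every pair $p<q$, so Lemma 3 applies.

Near a nondegenerate minimum all $d_{kl}$ are positive, and near a nondegenerate maximum all are negative. The safeguarded steps thus coincide locally with $\lambda_{kl}$. □

### 3.2 Approximate Newton-like ICA method

For $\Omega\in\mathfrak{so}(m)$ the matrix $I+\Omega$ has positive determinant. Let $Q(\Omega)\in SO(m)$ be the orthogonal factor of its QR decomposition, with the triangular factor normalised to have positive diagonal. The Gram–Schmidt process shows that $Q$ is smooth. The second method of [9] is the following.

> **Approximate Newton-like iteration.** Put $T_{\mathrm N}(X):=X\,Q(\Omega)$, where
> $$\Omega=\sum_{k<l}\omega_{kl}\Omega_{kl},\qquad
> \omega_{kl}=\frac{u_{kl}(X)-u_{lk}(X)}{\widehat u_{kk}(X)+\widehat u_{ll}(X)} .$$

**Theorem 2.** *Let $X^*$ be a correct demixing matrix and a nondegenerate critical point of (1). Then $T_{\mathrm N}$ is locally quadratically convergent to $X^*$.*

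*Proof.* The denominators equal $c_{kl}\neq0$ at $X^*$, so $T_{\mathrm N}$ is smooth near $X^*$. The numerators are $-g_{kl}$. At $X_t$, Lemma 2 and (5) therefore give
$$\Omega=\omega\,\Omega_{pq},\qquad \omega=-\frac{\psi(t)}{c_{pq}+O(t)}=-t+O(t^2).$$
The columns of $I+\omega\Omega_{pq}$ are already orthogonal. Normalising them yields the plane rotation through the angle $\arctan\omega$. Hence
$$T_{\mathrm N}(X_t)=X_\tau,\qquad \tau=t+\arctan\omega=O(t^2),$$
and Lemma 3 applies. □

### 3.3 Jacobi-type methods for general cost functions

Theorems 1 and 2 are now proved. The general result [9, Theorem 1], stated there for local minima, was not needed, but it also follows from Lemma 3. The argument is essentially the standard one, compare [4, 5, 6], written along curves.

**Theorem 3.** *Let $f\colon SO(m)\to\mathbb R$ be smooth, and let $X^*$ be a critical point with nondegenerate Hessian $\mathsf H$. Let $\Omega_1,\dots,\Omega_N$ be a basis of $\mathfrak{so}(m)$ with $\mathsf H(\Omega_a,\Omega_b)=0$ for $a\ne b$. Then the sweep that takes one Newton step along each $\Omega_b$ in turn is locally quadratically convergent to $X^*$.*

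*Proof.* Define $g_b$ and $d_b$ as in Section 2.2, with $\Omega_b$ in place of $\Omega_{kl}$. The $b$-th step is $R_b(X)=X\exp(-g_b(X)\Omega_b/d_b(X))$. As $d_b(X^*)=\mathsf H(\Omega_b,\Omega_b)\ne0$, it is smooth near $X^*$ and fixes $X^*$.

Put $X_t=X^*e^{t\Omega_a}$. By (6), $g_b(X_t)=t\,\mathsf H(\Omega_a,\Omega_b)+O(t^2)$, so
$$R_b(X_t)=X_t+O(t^2)\quad(b\ne a),\qquad R_a(X_t)=X^*+O(t^2).$$
The steps are locally Lipschitz, so errors of size $O(t^2)$ remain of that size. A sweep started at $X_t$ thus stays at $X_t+O(t^2)$ before step $a$, and at $X^*+O(t^2)$ from that step on. Apply Lemma 3. □

## 4. REMARKS ON THE ASSUMPTIONS

**Signs.** Equations (5) and (13) of [9] give $u_{kl}-u_{lk}$ for the first derivative. With their convention for $\Omega_{kl}$, which is also ours, the correct value is the opposite one, see (3). The Newton step in their (14) must be reversed accordingly.

The step printed in their Jacobi algorithm, which carries an absolute value, equals $+g_{kl}/|d_{kl}|$. It is right as it stands for maximising $f$. Maximisation is the natural reading, since $f$ estimates minus the sum of the marginal entropies, up to a constant. At a minimum of $f$ the opposite sign is required, as the printed step would give $\tau=2t+O(t^2)$ in (8). Theorem 1 covers both cases. Their Newton-like iteration needs no correction.

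**Nondegeneracy.** In [9] this hypothesis is paraphrased as $\widehat u_{kk}(X^*)\neq0$ for all $k$. That suffices when these numbers share a sign, but in general the sums $c_{pq}$ are what matter. If some $c_{pq}=0$, then $T_{\mathrm N}$ has a zero denominator at $X^*$. Moreover, the analytic function $\psi$ then either vanishes identically or has a zero of order $r\ge2$ at $0$. In the first case the Jacobi step is undefined on the circle. In the second, (8) gives $\tau=(1-1/r)\,t+O(t^2)$ wherever the sweep is defined. So the hypothesis cannot be dropped from Theorem 1 or Theorem 2.

**Exact independence.** Lemmas 1 and 2 use the idealisation that the sources are exactly independent on the sample. No claim is made for data that are only approximately independent, where the experiments of [9] indicate linear convergence.
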